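\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\!\top}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cert}{\textsc{CertDPP}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Integrality Gaps and the Limits of\\
Projection-DPP Rounding for Random Eigenspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an $n\times n$ kernel of rank $k$, the gap between the spectral ceiling and
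the best $k\times k$ log-determinant is the min-entropy of a projection
determinantal point process (DPP). It is at most $h=\log\binom nk$. Xu's
\Cert\ method rounds by sampling from this DPP and then swapping items. We
determine how much of $h$ can be saved when the eigenspace is uniformly random,
and how much of that saving the method finds.

For $n\ge2k$ and $\log n=o(k)$, the gap is
$h-(1+o(1))\sqrt{2h\log(k^2/h)}$. This gives the second-order term, with its
constant, for the maximum-volume square submatrix of a Gaussian or Haar matrix.
The best of $\binom nk^{\theta}$ DPP samples obtains a fraction
$\sqrt\theta+o(1)$ of the optimal saving. Swaps do little to help: for
polynomial $n$, polynomially many samples followed by $s$ sweeps save only
$O(s\log^3k)$ nats, whereas one greedy pass saves $\Omega(\sqrt h)$. Finally,
no rounding rule that is stable under redrawing a few rows, and no polynomial of
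degree $o(k)$, obtains a fixed positive fraction of the optimal saving.
\end{abstract}

\section{Introduction}

Given a positive semidefinite kernel $L\in\R^{n\times n}$, determinantal MAP
selection asks for
\[
  \OPT_k=\max_{|S|=k}\log\det(L_S).
\]
The sum $U_k$ of the logarithms of the top $k$ eigenvalues bounds $\OPT_k$ from
above. Xu \cite{xu} relates this ceiling to the projection DPP
$p_U(S)=\det(U_S)^2$, where $U\in\R^{n\times k}$ holds the top eigenvectors.
When $L$ has rank $k$, the relation is exact:
\begin{equation}\label{eq:xu}
  U_k-\log\det(L_S)=-\log p_U(S),\qquad
  U_k-\OPT_k=H_\infty(p_U)\le h:=\log\binom nk .
\end{equation}
Here $H_\infty(p_U)=-\log\max_Sp_U(S)$. The algorithm \Cert\ of \cite{xu} draws
$r$ samples from $p_U$, keeps the best, and applies determinant-increasing
swaps. Its universal guarantee is a gap of $h+\log(1/\delta)$ with probability
$1-\delta$. It is tested on small kernels with Haar-random eigenvectors, where
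one sweep of swaps removes most of the difference between initializers.

Two questions decide how far these results can be improved.
\begin{enumerate}[itemsep=2pt]
  \item How far below $h$ is the true integrality gap of a typical eigenspace?
  \item How much of that difference can sampling, swapping, or another rounding
        rule recover?
\end{enumerate}
For a Haar eigenspace with $n/k$ fixed, the gap is known to be $(1-o(1))h$
\cite{zhang}. That estimate does not distinguish a single sample from the
optimum, because the whole optimization error lies in the unspecified $o(h)$
term. We identify this term:
\begin{equation}\label{eq:preview}
  U_k-\OPT_k=h-(1+o(1))A,\qquad A:=\sqrt{2h\log(k^2/h)} .
\end{equation}
Call $h+\log p_U(S)$ the \emph{saving} of $S$. Table~\ref{tab:summary} compares
the savings of different methods.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
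Method & Saving in nats & Where\\
\midrule
$n^{O(1)}$ samples, then any swaps that each gain at least $\eps$
  & $O(\eps^{-1}\log^2k)$ & Theorem~\ref{thm:swaps}\\
$n^{O(1)}$ samples, then $s$ sweeps accepting every gain
  & $O(s\log^3k)$ & Theorem~\ref{thm:swaps}\\
One greedy pass & $\Omega(\sqrt h)$ & Proposition~\ref{prop:greedy}\\
Polynomials of degree $o(k)$ & no fixed fraction of $A$
  & Corollary~\ref{cor:degree}\\
$\binom nk^\theta$ samples, then $o(k)$ improving swaps
  & $(\sqrt\theta+o(1))A$ & Theorem~\ref{thm:samples}\\
Exact optimum & $(1+o(1))A$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{\textbf{Savings on a random eigenspace}, for $2k\le n\le k^{O(1)}$.
In this range $A\sim\sqrt{2h\log k}$.}
\label{tab:summary}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
  \item \textbf{The gap to second order.} We prove \eqref{eq:preview} and count
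    the subsets at every intermediate level. The existence proof passes
    exponentially many partial solutions through a sieve, one Gaussian row at
    a time.
  \item \textbf{Lower bounds for the pipeline.} We find the tradeoff between
    the number of samples and the saving. We also show that swap refinement
    stalls: for polynomial $n$ and a fixed tolerance, it stops after
    $O(\log^2k)$ swaps under every pivot rule.
  \item \textbf{A barrier for other methods.} A rule that saves a fixed
    fraction of $A$ must change a fixed fraction of its output when a vanishing
    fraction of the rows is redrawn.
\end{enumerate}

\paragraph{Scope.}
The results are asymptotic and concern rank-$k$ kernels, for which
\eqref{eq:xu} leaves no slack in the analysis. The experiments in \cite{xu} use
full-rank kernels with $k=5$, and we do not dispute them.

\section{Reader's Guide and Notation}\label{sec:notation}

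Section~\ref{sec:moments} contains the moment bounds used throughout.
Section~\ref{sec:main} proves the main formula. Sections~\ref{sec:pipeline}
and~\ref{sec:stable} treat algorithms and can be read in either order.

\subsection*{The random instance}
Let $G\in\R^{n\times k}$ have independent standard Gaussian rows
$g_1,\dots,g_n$, and let $G_I$ denote the rows indexed by $I$. The matrix
$U=G(G\T G)^{-1/2}$ is Haar distributed and independent of $G\T G$. The kernel
$L$ is any positive semidefinite matrix with the same column space, for example
$GG\T$. For $|S|=k$, the saving is
\[
  X(S):=h+\log p_U(S),\qquad\text{so that}\qquad
  \OPT_k-\log\det(L_S)=\max_TX(T)-X(S).
\]
If $U^\perp$ is an orthonormal basis of the orthogonal complement, Jacobi's
identity for complementary minors gives
\begin{equation}\label{eq:dual}
  p_{U^\perp}([n]\setminus S)=p_U(S).
\end{equation}
Thus the gap for $k>n/2$ is obtained by replacing $k$ with $n-k$.

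\subsection*{Asymptotic conventions}
Unless stated otherwise, $k\to\infty$, $n\ge2k$ and $\log n=o(k)$. Logarithms
are natural. We write \emph{w.h.p.} for probability tending to one, and limits
of random quantities are in probability. The letters $c,C$ denote positive
absolute constants. Put $\ell=\log(k^2/h)$, so $A=\sqrt{2h\ell}$. From
$k\log(n/k)\le h\le k\log(en/k)$ we get
\[
  k\log2\le h,\qquad \ell\to\infty,\qquad \ell=O(\log k),\qquad
  \sqrt h=o(A),\qquad A=o(k).
\]

\subsection*{Counting subsets}
The \emph{distance} between sets $S,T$ of equal size is $|S\setminus T|$. A set
of size $N$ has at most $(eN/x)^x$ subsets of size at most $x\le N$. Hence a
ground set of size at most $13n$ has at most $e^{7h}$ subsets of size at most
$k$. In such a ground set, for $0<\delta\le1$, the number of sets within
distance $\delta k$ of a given set is at most
\begin{equation}\label{eq:ball}
  \Bigl(\frac{13en}{\delta k}\Bigr)^{2\delta k}\le e^{\omega(\delta)h},
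  \qquad \omega(\delta):=13\delta\log(e/\delta).
\end{equation}

\section{Related Work}

\paragraph{The counting bound and random examples.}
The inequality $H_\infty\le h$ is a form of the Cauchy--Binet bound behind
Pe{\l}czy\'nski and Szarek's refinement of the Dvoretzky--Rogers lemma
\cite{ps}. They also constructed examples showing its sharpness at the
exponential scale when $n/k\to\infty$. Nikolov \cite{nikolov} turned the same
averaging into an approximation algorithm. The closest work is by Zhang
\cite{zhang}, who combines determinant moments of fixed order with a union bound
to find the exponential rate for Haar frames with $n/k$ fixed. Our upper bound
on the saving is that argument with moments of growing order. The main work is
the matching lower bound. At the other extreme, Shmalo \cite{shmalo} finds the
exponential rate of the least singular value over all square submatrices. The
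parabolic level-set profile in Theorem~\ref{thm:main} is that of Derrida's random
energy model \cite{derrida}.

\paragraph{Exchange methods.}
For rank-$k$ kernels, refinement by the best available swap is the maxvol
algorithm \cite{maxvol}. Osinsky \cite{osinsky} bounds its number of steps
through the ratio of the largest volume to the initial volume, including for
random singular vectors. For a sampled start, Theorem~\ref{thm:main} shows that
the logarithm of this ratio has order $A$. Our polylogarithmic bound uses only
the sets near the start. Slowly growing iteration counts on random matrices were
reported by Allen, Lai and Shen \cite{als}. Our analysis of sweeps uses Nazarov's
argument for the Gaussian surface area of a polytope \cite{nazarov,kos}.

\paragraph{Overlap gaps.}
Section~\ref{sec:stable} applies the overlap-gap method of Gamarnik and Sudan
\cite{gs}. Extracting solutions that each contain many new items follows Wein
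\cite{wein}. Using a reversible chain of instances to force the success
probability to zero is due to Huang and Sellke \cite{hs}. The input specific to
determinants is that almost all of a large saving comes from the last few
Gram--Schmidt steps, whatever the order of the rows.

\section{Gaussian Volumes and Their Moments}\label{sec:moments}

For $|I|=k-d$, let $P_I$ be the rank-$d$ projection onto the orthogonal
complement of the rows of $G_I$. Define
\[
  Y(I):=\log\Bigl(\frac{d!}{k!}\det(G_IG_I\T)\Bigr).
\]
The base-times-height formula gives
\begin{equation}\label{eq:height}
  Y(I\cup\{i\})=Y(I)+\log\bigl(\|P_Ig_i\|^2/d\bigr).
\end{equation}
Let $\xi_1,\xi_2,\dots$ be independent, with $\xi_j$ distributed as
$\log(\chi_j^2/j)$, and put $Z_d=\xi_1+\dots+\xi_d$. For fixed $I$, the variable
$Y(I)$ has the law of $\xi_{d+1}+\dots+\xi_k$. Completing $I$ with $d$ fresh rows
adds an independent copy of $Z_d$. Each $\xi_j$ has mean and variance $O(1/j)$,
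so uniformly in $d\le k$,
\begin{equation}\label{eq:typical}
  \E Y(I)^2+\E Z_d^2=O(\log^2k).
\end{equation}
Since $p_U(S)=\det(G_S)^2/\det(G\T G)$, we have
\begin{equation}\label{eq:XY}
  X(S)=Y(S)-\log W,\qquad W:=\frac{(n-k)!}{n!}\det(G\T G).
\end{equation}
Here $\log W$ has the law of $\xi_{n-k+1}+\dots+\xi_n$. Thus $\E W=1$, and
$\log W$ is bounded in probability when $n\ge2k$.

\begin{lemma}[Moments and upper tails]\label{lem:moments}
For all integers $n\ge k\ge d\ge1$ and $t\ge1$, and fixed sets with $|I|=k-d$
and $|S|=k$,
\begin{align}
  \log\E e^{tY(I)}&\le t^2\log(k/d),\label{eq:coarse}\\
  \max\bigl\{\log\E e^{tZ_d},\ \log\E e^{tX(S)}\bigr\}
     &\le t^2\log(e+ek/t).\label{eq:fine}
\end{align}
Also $\E e^{2X(S)}\le(k+1)^2$. Under the asymptotic conventions, for fixed
$\beta>0$ and uniformly in $d$,
\begin{equation}\label{eq:tail}
  \max\bigl\{\Pr[Z_d\ge\beta A],\ \Pr[X(S)\ge\beta A]\bigr\}
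  \le e^{-(\beta^2-o(1))h}.
\end{equation}
\end{lemma}

\begin{proof}
The chi-square moments are $\E e^{t\xi_j}=\prod_{i=0}^{t-1}(1+2i/j)$, which lies
in $[1,e^{t^2/j}]$. This gives \eqref{eq:coarse} and
$\E e^{tZ_d}\le\E e^{tZ_k}$. Since $W$ is independent of $X(S)$ and
$\E W^t\ge1$, equation \eqref{eq:XY} gives $\E e^{tX(S)}\le\E e^{tZ_k}$.
Multiplying the moments over $j$,
\[
  \log\E e^{tZ_k}=\sum_{i=1}^{t-1}\log\binom{k+2i}{2i}
  \le\int_0^t2x\log\Bigl(e+\frac{ek}{2x}\Bigr)dx
  \le t^2\log(e+ek/t).
\]
The first inequality uses that the integrand is increasing. The second is
Jensen's inequality for the density $2x/t^2$. At $t=2$ the exact moment is
$\binom{k+2}2\le(k+1)^2$.

For \eqref{eq:tail}, take $t=\lceil\beta A/\ell\rceil\to\infty$. Then
$\log(e+ek/t)=(\frac12+o(1))\ell$, so the bound in \eqref{eq:fine} is
$(\beta^2+o(1))h$. Since $t\beta A\ge2\beta^2h$, Markov's inequality finishes
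the proof.
\end{proof}

\section{Main Result: The Gap of a Random Eigenspace}\label{sec:main}

\begin{theorem}[Second-order integrality gap]\label{thm:main}
For each fixed $\beta\in(0,1)$,
\begin{equation}\label{eq:levels}
  \#\{S:X(S)\ge\beta A\}=e^{(1-\beta^2+o(1))h}.
\end{equation}
Moreover $\max_SX(S)=(1+o(1))A$. Equivalently,
\[
  \boxed{\quad U_k-\OPT_k=H_\infty(p_U)
   =h-(1+o(1))\sqrt{2h\log(k^2/h)}.\quad}
\]
\end{theorem}

For example, when $n=2k$ the largest squared maximal minor of $U$ is
\[
  4^{-k}\exp\bigl((2\sqrt{\log2}+o(1))\sqrt{k\log k}\bigr).
\]
The difficulty is that exponentially many minors depend on the same $n$ rows.
We show that well-separated partial solutions leave nearly orthogonal residual
subspaces. A single new row then acts on them almost independently.

\subsection{Two ingredients for the sieve}

\begin{lemma}[Residual subspaces are nearly orthogonal]\label{lem:orth}
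Fix $\delta\in(0,1/2)$ and let $D=\lfloor\delta k\rfloor$. W.h.p., for all
$\sqrt h\le d\le D$ and all sets $I,J$ of size $k-d$ at distance at least $D$,
\begin{equation}\label{eq:orth}
  \tr(P_IP_J)\le Cd^2/D .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the rows in $I\cap J$. Their orthogonal complement has dimension
$N=d+|I\setminus J|\ge D$. The ranges of $P_I$ and $P_J$ are independent uniform
$d$-dimensional subspaces of it. So $F=\sqrt{\tr(P_IP_J)}$ has the law of the
Frobenius norm of a $d\times d$ block of a Haar matrix in $SO(N)$, and
$\E F\le d/\sqrt N$.

For $N\ge3$, every function $F$ on $SO(N)$ that is $1$-Lipschitz in the Frobenius
norm satisfies $\Pr[F\ge\E F+y]\le e^{-cNy^2}$ \cite[Theorem~5.17]{meckes}.
Taking $y$ to be a large absolute multiple of $d/\sqrt N$ bounds the failure
probability by $e^{-4d^2}\le e^{-4h}$. There are at most $ke^{2h}$ pairs.
\end{proof}

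\begin{lemma}[One row serves many subspaces]\label{lem:row}
Let $P_1,\dots,P_m$ be orthogonal projections of rank $d$ with
$\tr(P_aP_b)\le\kappa$ for $a\ne b$. Let $0<\mu\le1/2$ and $m\ge e^{\mu^2d}$, and
let $g$ be standard Gaussian. With probability at least
$\frac1{32}e^{-\mu^2\kappa}$, at least $\frac m4e^{-\mu^2d/4-\mu\sqrt d}$ indices
$a$ satisfy
\begin{equation}\label{eq:pass}
  \|P_ag\|^2\ge(1+\mu)(d-2\sqrt d).
\end{equation}
\end{lemma}

\begin{proof}
The density of $\mathcal N(0,\mathrm{Id}+\mu P_a)$ relative to the standard
Gaussian is
\[
  w_a=(1+\mu)^{-d/2}\exp\Bigl(\frac{\mu\|P_ag\|^2}{2(1+\mu)}\Bigr).
\]
Let $E_a$ be the event that $\|P_ag\|^2/(1+\mu)$ is within $2\sqrt d$ of $d$. It
implies \eqref{eq:pass}. Chebyshev's inequality for $\chi^2_d$ and the bound
$\mu-\log(1+\mu)\le\mu^2/2$ give
\begin{equation}\label{eq:tilt}
  \E[w_a\mathbf1_{E_a}]\ge\tfrac12,\qquad
  w_a\mathbf1_{E_a}\le e^{\mu^2d/4+\mu\sqrt d}.
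\end{equation}
Let $c_1,\dots,c_d$ be the cosines of the principal angles between the ranges of
$P_a$ and $P_b$. Apart from zeros, the eigenvalues of $P_a+P_b$ are $1\pm c_i$.
Gaussian integration gives
\[
  \E[w_aw_b]=\prod_{i=1}^d(1-\mu^2c_i^2)^{-1/2}\le e^{\mu^2\tr(P_aP_b)}.
\]
Hence $\Sigma=\sum_aw_a\mathbf1_{E_a}$ satisfies $\E\Sigma\ge m/2$ and
$\E\Sigma^2\le m^2e^{\mu^2\kappa}+me^{\mu^2d}\le2m^2e^{\mu^2\kappa}$. By the
Paley--Zygmund inequality, $\Sigma\ge m/4$ with the stated probability. The
second bound in \eqref{eq:tilt} converts this into the stated count.
\end{proof}

\subsection{Proof of the gap formula}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The tail bound \eqref{eq:tail} and Markov's inequality give the upper bounds on
both the count and the maximum. It remains to prove the lower bound in
\eqref{eq:levels}, which also implies the lower bound on the maximum. Fix
$\alpha\in(\beta,1)$ and $\eta\in(0,1-\alpha^2)$. For a sufficiently small
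constant $\delta>0$, put
\[
  D=\lfloor\delta k\rfloor,\qquad R=\lfloor\sqrt\delta\,n\rfloor,\qquad
  d_0=\lceil\sqrt h\rceil,\qquad t=\alpha A/\ell .
\]
We will use the relations
\[
  d_0=o(k),\qquad t=o(d_0),\qquad t^2\ell/2=\alpha^2h,\qquad
  \sum_{d_0<d\le D}\frac1d=(\tfrac12+o(1))\ell .
\]
\begin{enumerate}[leftmargin=2em,itemsep=5pt]
\item \emph{Choose a separated family.}
Set aside $R$ trial rows and $d_0$ final rows. Among the other $n'$ indices,
choose a maximal family $\mathcal F$ of $(k-D)$-sets with pairwise distances
greater than $D$. For large $k$,
\[
  \binom{n'}{k-D}\ge(1-3\sqrt\delta)^k\binom n{k-D}
  \ge(1-3\sqrt\delta)^k\binom nk\Big/\binom nD .
\]
By maximality and \eqref{eq:ball}, if $\delta$ is small enough then
\[
  |\mathcal F|\ge(1-3\sqrt\delta)^ke^{(1-2\omega(\delta))h}
  \ge4^{D+1}e^{(1-\eta)h}.
\]
Reveal these $n'$ rows and discard the sets with $Y(I)<-\sqrt k$. By
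\eqref{eq:typical}, the expected discarded fraction is $o(1)$. So w.h.p.\ at
least half of the family remains.

\item \emph{Run the sieve.}
For $d=D,D-1,\dots,d_0+1$, the current family consists of $(k-d)$-sets. Abort if
some pair in it violates \eqref{eq:orth}. Otherwise reveal trial rows one at a
time until one satisfies the conclusion of Lemma~\ref{lem:row} with
$\mu=2t/d=o(1)$. Keep the sets that satisfy \eqref{eq:pass}, and add this row to
each of them. Pairwise distances are unchanged, so by Lemma~\ref{lem:orth} the
probability of ever aborting is $o(1)$.

\item \emph{Count the survivors.}
Over all stages, the logarithm of the family size drops by at most
\[
  \sum_{d_0<d\le D}\Bigl(\log4+\frac{t^2}d+\frac{2t}{\sqrt d}\Bigr)
  \le D\log4+(\alpha^2+o(1))h,
\]
because $t\sqrt k=o(h)$. The family therefore always has at least
$e^{(1-\eta-\alpha^2-o(1))h}$ members. This exceeds $e^{\mu^2d}=e^{o(h)}$, as
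Lemma~\ref{lem:row} requires.

\item \emph{Check that the trial rows suffice.}
With $\kappa=Cd^2/D$ we have
$\mu^2\kappa=4Ct^2/D=o(h/k)\le\log(en/k)$ for large $k$. Each trial thus succeeds
with conditional probability at least $k/(100n)$. For small $\delta$, a binomial
variable with $R$ trials and this success probability has mean at least $2D$.
It exceeds $D$ w.h.p., so w.h.p.\ the trial rows do not run out.

\item \emph{Add up the saving.}
By \eqref{eq:height} and \eqref{eq:pass}, the sieve raises $Y$ for every
survivor by at least
\[
  \sum_{d_0<d\le D}\Bigl[\log\Bigl(1+\frac{2t}d\Bigr)
     +\log\Bigl(1-\frac2{\sqrt d}\Bigr)\Bigr]
  =(1+o(1))t\ell-O(\sqrt k)=(\alpha-o(1))A .
\]
Complete every survivor with the $d_0$ final rows. By \eqref{eq:typical},
w.h.p.\ at least half of them lose at most $\sqrt k$ in this step. By
\eqref{eq:XY}, these distinct $k$-sets have $X(S)\ge(\alpha-o(1))A\ge\beta A$.
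\end{enumerate}
We have found $e^{(1-\eta-\alpha^2-o(1))h}$ such sets. Letting
$\alpha\downarrow\beta$ and $\eta\downarrow0$ proves \eqref{eq:levels}.
\end{proof}

\begin{remark}[The two entropies separate]
Let $H(p_U)$ be the Shannon entropy. For fixed $S$ we have $\E e^{X(S)}=1$, so
Jensen's inequality gives
\[
  \E[h-H(p_U)]=\E[e^{X(S)}X(S)]\le\log\E e^{2X(S)}\le2\log(k+1).
\]
The mean error of one DPP sample relative to $\OPT_k$ is therefore
$H(p_U)-H_\infty(p_U)=(1+o(1))A$.
\end{remark}

\subsection{A limit that holds for every ground-set size}

For very large $n$, repeating rows gives a flatter example than a Haar
eigenspace. It shows that no universal improvement of \eqref{eq:xu} can grow
without bound in $n$.

\begin{corollary}[Limit on improving the counting bound]\label{cor:worst}
For all $n\ge k\ge2$, some rank-$k$ kernel satisfies
$U_k-\OPT_k\ge\log\binom nk-\sqrt k\log k-C\sqrt k$.
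\end{corollary}

\begin{proof}
Let $t=\lceil\sqrt k\rceil$. Summing the moment bound \eqref{eq:fine} over $S$
shows that some $U$ has $\max_SX(S)\le h/t+t\log(e+ek/t)$. If $n\le2k^{3/2}$,
this is at most $\sqrt k\log k+O(\sqrt k)$.

Otherwise put $q=\lceil n/(2k^{3/2})\rceil$ and $n_0=\lfloor n/q\rfloor$, so that
$\lfloor k^{3/2}\rfloor\le n_0\le2k^{3/2}$. Stack $q$ copies of the example with
$n_0$ rows, divide by $\sqrt q$, and pad with zero rows. The min-entropy rises by
$k\log q$, while
\[
  \binom nk\Big/\binom{n_0}k\le\prod_{i=0}^{k-1}\frac{q(n_0+1)}{n_0-i}
  \le q^ke^{O(\sqrt k)}.\qedhere
\]
\end{proof}

\section{Limits of the Rounding Pipeline}\label{sec:pipeline}

Given $U$, let $S_1,\dots,S_r$ be independent samples from $p_U$. We use the
counting observation of \cite{xu} that
\begin{equation}\label{eq:floor}
  \Pr[X(S_j)<-u]\le e^{-u}.
\end{equation}

\subsection{Repeated sampling}

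\begin{theorem}[Samples versus saving]\label{thm:samples}
Let $\log r=(\theta+o(1))h$ with $\theta\in[0,1]$, and let $b=o(k)$. The best
sample has saving $(\sqrt\theta+o(1))A$. So does the best set within distance $b$
of any sample. In particular, \Cert\ with $r$ samples and $b$ swaps returns a set
with
\[
  \OPT_k-\log\det(L_S)=(1-\sqrt\theta+o(1))A .
\]
\end{theorem}

\begin{proof}
Fix $\beta>\sqrt\theta$. For a fixed $S$, let $E_S$ be the event that some set
within distance $b$ of $S$ has saving at least $\beta A$. By \eqref{eq:ball} and
\eqref{eq:tail}, $\Pr[E_S]\le e^{-(\beta^2-o(1))h}$. By Theorem~\ref{thm:main},
w.h.p.\ $p_U(S)\le e^{2A-h}$ for all $S$. Therefore
\[
  \Pr[E_{S_j}\text{ for some }j]\le o(1)+re^{2A-h}\sum_S\Pr[E_S]=o(1).
\]
Conversely, let $0<\beta<\sqrt\theta$. Every set counted in \eqref{eq:levels} has
probability at least $e^{-h}$. Their total probability is at least
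$e^{-(\beta^2+o(1))h}$, so w.h.p.\ one of the samples is among them. For
$\theta=0$ the lower bound follows from \eqref{eq:floor}.
\end{proof}

Obtaining almost all of the saving thus takes $\binom nk^{1-o(1)}$ samples, which
is the exponent of exhaustive search.

\subsection{Swap refinement stalls}

We next remove the swap budget. We treat arbitrary pivot rules with a tolerance,
and sweeps with no tolerance.

\begin{definition}[Sweeps]
An \emph{insertion step} visits an item outside the current set and makes the
best swap that inserts it, provided the determinant increases. A \emph{removal
step} visits an item in the set and makes the best swap that removes it, under
the same condition. A run of \emph{$s$ sweeps} is a sequence of steps of one type
that visits each item at most $s$ times. The choice of the next item may depend
on the earlier sets and visits, but not otherwise on $L$.
\end{definition}

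\begin{theorem}[Swaps save little]\label{thm:swaps}
Let $r\le n^a$ with $a$ fixed. Let $\eps\in(0,1]$ and $s\ge1$, both of which may
depend on $k$. W.h.p.\ the following hold from every sample, with constants
depending only on $a$.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
  \item Every sequence of swaps that each raise the log-determinant by at least
  $\eps$ has length $O(\eps^{-2}\log n\log k)$ and ends with saving
  $O(\eps^{-1}\log n\log k)$.
  \item A run of $s$ sweeps with a given visiting rule ends with saving
  $O(s\log^2n\log k)$.
\end{enumerate}
\end{theorem}

Within distance $j$ of a fixed set, savings grow only like $\sqrt j$ up to
logarithms. They cannot keep pace with $j$ steps of gain $\eps$. For sweeps we
must also exclude a long drift by tiny gains, which the next lemma does.

\begin{lemma}[Sweeps cannot drift]\label{lem:drift}
There is an absolute $c_0\in(0,1/2)$ with the following property. Let $1\le k<n$,
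$u\ge1$ and $\eps_0=c_0/(s\log n)$. Run $s$ sweeps from a fixed set $S_0$. Let $T$
be the final set and $B$ the number of swaps that gain at least $\eps_0$. With
probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:drift}
  |T\setminus S_0|\le25(B+u).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, removal steps for $U$ are insertion steps for the uniformly
random complementary subspace. So it suffices to treat insertion steps. Write
$\gamma$ for standard Gaussian measure and $\|g\|_S=\|g\T G_S^{-1}\|_\infty$. By
Cramer's rule, the best swap inserting $i$ into $S$ gains $2\log\|g_i\|_S$.
\begin{enumerate}[leftmargin=2em,itemsep=5pt]
\item \emph{Reveal rows only when they enter.}
Call an item \emph{new} until it first belongs to the current set. The history
records the rows of items that are not new and the outcomes of all visits.
Consider the $v$th visit to a new item $i$. Let $K_{i,v}$ be the intersection of
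the sets $\{g:\|g\|_S\le1\}$, where $S$ ranges over the current sets at the first
$v$ visits to $i$. Given the history, $g_i$ has law $\gamma$ conditioned on
$K_{i,v-1}$, with $K_{i,0}=\R^k$.

Let $\pi_{i,v}$ be the conditional probability that $i$ enters at this visit, and
put $\Pi_{i,v}=\sum_{v'\le v}\pi_{i,v'}$. Then
\[
  \gamma(K_{i,v})=\prod_{v'\le v}(1-\pi_{i,v'})\ge1-\Pi_{i,v}.
\]
Call this visit \emph{counted} if $\Pi_{i,v-1}\le1/2$. Let $\Pi$ be the sum of
$\pi_{i,v}$ over all counted visits.

\item \emph{Bound the chance of a small gain.}
At a counted visit with current set $S$, we have $\gamma(K_{i,v-1})\ge1/2$ and
$\gamma(\|g\|_S>1)\le\Pi_{i,v}$. By Lemma~\ref{lem:shell} in the appendix, the
conditional probability of entering with gain below $\eps_0$ is at most
\[
  2\gamma(1<\|g\|_S\le e^{\eps_0})\le2C\eps_0(\Pi_{i,v}\log n+n^{-2}).
\]
Each item has at most $s$ counted visits, and they are its first visits. These
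bounds therefore sum to at most $2C\eps_0s(\Pi\log n+1)\le\Pi/2+1$, if $c_0$ is
small. So the conditional probabilities of entering at a counted visit with gain
at least $\eps_0$ sum to at least $\Pi/2-1$.

\item \emph{Compare the counts.}
Apply Lemma~\ref{lem:count} twice. With probability at least $1-2e^{-u}$, we have
$B\ge\Pi/4-1/2-u$, and at most $2\Pi+u$ new items enter at counted visits. A new
item that enters at an uncounted visit has contributed more than $1/2$ to $\Pi$,
so there are at most $2\Pi$ such items. Hence
\[
  |T\setminus S_0|\le4\Pi+u\le16B+8+17u\le25(B+u).\qedhere
\]
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swaps}]
We prove the two parts by the same argument, setting $\eps=\eps_0$ for part (ii).
Put $u=(2a+4)\log n$ and $t=\lceil150\eps^{-1}\log n\rceil$.

First fix the starting set $S_0$. At most $n^{2j}$ sets lie at distance $j$ from
it. By \eqref{eq:fine} and a union bound, with probability at least $1-e^{-u}$
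every $k$-set $T$ satisfies
\begin{equation}\label{eq:cone}
  X(T)\le\frac{3|T\setminus S_0|\log n+u+1}t+t\log(e+ek).
\end{equation}
Now let $T$ be the final set and $B$ the number of swaps gaining at least $\eps$.
Inequality \eqref{eq:drift} is automatic in part (i), and follows from
Lemma~\ref{lem:drift} in part (ii). If $X(S_0)\ge-u$, then $\eps B\le X(T)+u$, so
$|T\setminus S_0|\le25(X(T)+2u)/\eps$. Substituting in \eqref{eq:cone} gives
\[
  X(T)\le\tfrac12(X(T)+2u)+u+1+t\log(e+ek).
\]
Thus $X(T)=O(\eps^{-1}\log n\log k)$ and $B=O(\eps^{-2}\log n\log k)$.

It remains to pass to a sampled start. Let $E_S$ be the event that $X(S)\ge-u$
but these bounds fail from $S$. We have shown $\Pr[E_S]\le3e^{-u}$. By
Cauchy--Schwarz and Lemma~\ref{lem:moments},
\[
  \Pr[E_{S_j}]=e^{-h}\sum_S\E[e^{X(S)}\mathbf1_{E_S}]\le(k+1)\sqrt3\,e^{-u/2}.
\]
Add \eqref{eq:floor} and sum over $j\le n^a$. The total is $O(1/n)$.
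\end{proof}

\subsection{Comparison with one greedy pass}

\begin{proposition}[Greedy saving]\label{prop:greedy}
Fix $k$ disjoint blocks of $M=\lfloor n/k\rfloor$ rows of $G$. From each block in
turn, select the row farthest from the span of those already selected. W.h.p.\
the resulting set has saving at least $c\sqrt h$.
\end{proposition}

\begin{proof}
By \eqref{eq:height}, $Y(S)=\sum_{d=1}^k\log(\max_{i\le M}V_{d,i}/d)$ for
independent variables $V_{d,i}\sim\chi_d^2$. Put $y=\sqrt{\log M}=o(\sqrt k)$.
For $d\ge k/2$, apply \eqref{eq:tilt} with $\mu=(y+3)/\sqrt d\le1/2$ to get
\[
  \Pr[\chi_d^2\ge d+y\sqrt d]\ge\tfrac12e^{-(y+3)^2/4-y-3}\ge c/M .
\]
So with probability bounded below, $V_{d,1}\le d$ and
$\max_{i\ge2}V_{d,i}\ge d+y\sqrt d$. These events are independent over $d$, and
w.h.p.\ $\Omega(k)$ of them occur. Hence
$Y(S)\ge\sum_d\log(V_{d,1}/d)+\Omega(y\sqrt k)$. Now use \eqref{eq:typical},
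\eqref{eq:XY} and $k\log M=\Omega(h)$.
\end{proof}

Take $L=GG\T$ with $n$ polynomial in $k$. This single pass then beats \Cert\ with
polynomially many samples and $o(\sqrt k/\log^3k)$ sweeps, by a factor
$e^{\Omega(\sqrt h)}$ in determinant. At large rank, a few sweeps do not erase
the effect of the initializer.

\section{A Barrier for Stable Rounding}\label{sec:stable}

Let $G'$ be obtained from $G$ by redrawing each row independently with
probability $\sigma$. A \emph{rounding rule} is a measurable map $\Psi$ from
$n\times k$ matrices to $k$-sets. Randomized rules are covered by fixing their
random seed. We write $X_G$ for the saving on the instance $G$.

\begin{theorem}[Successful rules are unstable]\label{thm:stable}
For every $\beta>0$ there is $\delta>0$ such that, if $\sigma\to0$ and
$\sigma k\to\infty$, then uniformly over rounding rules,
\[
  \Pr\bigl[X_G(\Psi(G))\ge\beta A,\ \ X_{G'}(\Psi(G'))\ge\beta A,\ \
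     |\Psi(G)\setminus\Psi(G')|\le\delta k\bigr]\longrightarrow0 .
\]
\end{theorem}

When $n=O(k)$, the expected number of redrawn rows may tend to infinity
arbitrarily slowly. The reason for the instability is that sets with a large
saving do not form long chains.

\begin{lemma}[No long chain of good sets]\label{lem:chain}
For every $\beta>0$ there is $\delta>0$ such that the following holds for large
$k$. Among $13n$ independent Gaussian rows, with probability at least
$1-2e^{-h}$ there is no sequence of $k$-sets $S_0,\dots,S_\tau$, of any length,
with
\[
  Y(S_i)\ge\beta A\ \text{ for all }i,\qquad
  |S_{i+1}\setminus S_i|\le2\delta k\ \text{ for all }i<\tau,\qquad
  |S_\tau\setminus S_0|\ge k/2 .
\]
\end{lemma}

\begin{proof}
Let $m=\lceil45/\beta^2\rceil$. Choose $\delta$ so small that
$\delta'=4^{m+1}\delta$ satisfies $\delta'\le1/2$ and $m\,\omega(\delta')\le1$.
Put $j=2\delta k$.

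Apply \eqref{eq:coarse} with $t=\lceil\sqrt h\rceil$. Since $A/\sqrt h\to\infty$,
a fixed set $I$ of size at most $k-j$ has $Y(I)\ge\beta A/2$ with probability at
most $e^{-8h}$. So with probability at least $1-e^{-h}$,
\begin{equation}\label{eq:allcoarse}
  Y(I)<\beta A/2\qquad\text{whenever }|I|\le k-j .
\end{equation}

Given a chain, let $T_a$ be its first member at distance at least $4^aj$ from
$S_0$, for $a=1,\dots,m$. That distance is at most $2\cdot4^aj\le\delta'k$. Put
$I_a=T_a\cap(S_0\cup T_1\cup\dots\cup T_{a-1})$. Then
\[
  |T_a\setminus I_a|\ge4^aj-2j\sum_{b=1}^{a-1}4^b\ge j .
\]
So \eqref{eq:allcoarse} forces $Y(T_a)-Y(I_a)\ge\beta A/2$ for every $a$.

Fix such a tuple $(S_0,T_1,\dots,T_m)$ of index sets. Conditionally on the rows in
$S_0\cup T_1\cup\dots\cup T_{a-1}$, the difference $Y(T_a)-Y(I_a)$ has the law of
$Z_{|T_a\setminus I_a|}$. By \eqref{eq:tail}, all $m$ inequalities hold with
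probability at most $e^{-m\beta^2h/5}\le e^{-9h}$. By \eqref{eq:ball}, there are
at most $e^{7h+m\omega(\delta')h}\le e^{8h}$ tuples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Take $\delta$ from Lemma~\ref{lem:chain} applied to $\beta/2$. Let $F(G,G')$ be
the indicator that both outputs have $Y\ge\beta A/2$ and are at distance at most
$2\delta k$ \emph{as sets of vectors}. The redrawn indices are independent of
$\Psi(G)$, so w.h.p.\ at most $\delta k$ of them lie in $\Psi(G)$. In view of
\eqref{eq:XY}, it suffices to prove that $p:=\E F(G,G')\to0$.

Repeat the redrawing $\tau=2\lceil2/\sigma\rceil$ times, so that
$4\le\sigma\tau\le6$. This gives a stationary reversible chain
$G^{(0)},\dots,G^{(\tau)}$. Since $F$ is symmetric, the operator
$Qf(G)=\E[F(G,G')f(G')\mid G]$ is self-adjoint on $L^2$. Since $\tau$ is even,
the spectral theorem and Jensen's inequality give
\[
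  \Pr\bigl[F(G^{(i)},G^{(i+1)})=1\text{ for all }i<\tau\bigr]
  =\langle1,Q^\tau1\rangle\ge\langle1,Q1\rangle^\tau=p^\tau .
\]

Take all rows, in order of use, from one Gaussian list that is independent of the
redrawing pattern. By the Chernoff bound, more than $12n$ redraws occur with
probability at most $e^{-2n}$. The probability that at least half of the rows in
$\Psi(G^{(0)})$ are never redrawn is at most
$2^ke^{-\sigma\tau k/2}\le e^{-k}$. Outside these two events, if $F=1$ at every
step then the outputs form a chain excluded by Lemma~\ref{lem:chain}. Hence
$p^\tau\le e^{-2n}+e^{-k}+2e^{-h}\le e^{-k/2}$ for large $k$, and
$p\le e^{-\sigma k/12}\to0$.
\end{proof}

\begin{corollary}[Low-degree hardness]\label{cor:degree}
Let $\beta,\delta$ be as in Theorem~\ref{thm:stable}. Let
$f:\R^{n\times k}\to\R^n$ be a polynomial of degree $o(k)$ with
$\E\|f(G)\|^2=O(k)$. W.h.p., every $k$-set $S$ with
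$\|\mathbf1_S-f(G)\|^2\le\delta k/4$ has saving less than $\beta A$.
\end{corollary}

\begin{proof}
Let $q=o(k)$, $q\ge1$, bound the degree, and take $\sigma=(kq)^{-1/2}$. Let $E$ be
the set of matrices for which some $S$ violates the conclusion, and let $\Psi$
select such an $S$ on $E$. In the Efron--Stein decomposition by rows, the
redrawing operator multiplies a component depending on $j$ rows by
$(1-\sigma)^j\ge0$. Therefore
\[
  \Pr[G\in E,\ G'\in E]\ge\Pr[G\in E]^2,\qquad
  \E\|f(G)-f(G')\|^2\le2\sigma q\,\E\|f(G)\|^2=o(k).
\]
When both matrices lie in $E$, the triangle inequality gives
\[
  \sqrt{2|\Psi(G)\setminus\Psi(G')|}\le\sqrt{\delta k}+\|f(G)-f(G')\|.
\]
Outside an event of probability $o(1)$, the two outputs are then at distance at
most $\delta k$. Theorem~\ref{thm:stable} gives $\Pr[G\in E]^2\to0$.
\end{proof}

\section{Discussion and Limitations}

\paragraph{Random and worst-case eigenspaces.}
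Theorem~\ref{thm:main} and Corollary~\ref{cor:worst} limit every universal
improvement of $H_\infty\le h$. We do not prove that every eigenspace has a subset
with a comparable saving. In particular, we leave open whether a Haar eigenspace
is extremal to second order when $n=2k$.

\paragraph{Unlimited refinement.}
Theorems~\ref{thm:samples} and~\ref{thm:swaps} cover a budget of $o(k)$ swaps, a
positive tolerance, or a limited number of sweeps. They do not cover a run to
exact local optimality with none of these restrictions.

\paragraph{Meaning of the barrier.}
Theorem~\ref{thm:stable} and Corollary~\ref{cor:degree} are unconditional for
their classes of algorithms. They are evidence, but not a proof, that no
polynomial-time algorithm saves a fixed fraction of $A$.

\section{Conclusion}

On a random rank-$k$ eigenspace, the counting bound on the spectral integrality
gap is too large by $(1+o(1))\sqrt{2h\log(k^2/h)}$. With polynomially many samples
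and $o(k)$ swaps, projection-DPP rounding misses the optimum by asymptotically
that whole amount. Recovering almost all of it by sampling costs as much as
enumeration at the exponential scale, and no stable rule recovers a fixed
fraction of it.

\appendix
\section{Additional Proof Details}

\subsection{Gaussian measure near a parallelepiped}

\begin{lemma}[Thin shells]\label{lem:shell}
Let $b_1,\dots,b_k$ be a basis of $\R^k$, let $n\ge\max(k,2)$, and put
$N(g)=\max_j|\langle g,b_j\rangle|$. For every $\eps>0$,
\[
  \gamma(1<N\le e^\eps)\le C\eps\bigl(\gamma(N>1)\log n+n^{-2}\bigr).
\]
\end{lemma}

\begin{proof}
We follow Nazarov's argument. Fix $y\ge1$. For each of the $2k$ facets $F$ of
$\{N\le y\}$, let $z_F$ be the distance from the origin to its hyperplane. Let
$q_F$ be the standard Gaussian measure of $F$ within that hyperplane, centered at
the point nearest the origin. Write $\varphi$ and $\bar\Phi$ for the standard
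normal density and upper tail. The density $\rho$ of $N$ satisfies
\[
  y\rho(y)=\sum_Fz_F\varphi(z_F)q_F .
\]
The outward perpendicular half-cylinders over the facets have disjoint interiors
and lie outside $\{N<y\}$. Hence $\sum_F\bar\Phi(z_F)q_F\le\gamma(N>1)$.

Since $\varphi(z)\le(1+z)\bar\Phi(z)$ for $z\ge0$, the facets with
$z_F\le3\sqrt{\log n}$ contribute at most $C\gamma(N>1)\log n$ to $y\rho(y)$. The
others contribute at most $6n\sqrt{\log n}\,n^{-9/2}\le Cn^{-2}$. Integrate with
respect to $dy/y$ over $[1,e^\eps]$.
\end{proof}

\subsection{Counting adapted events}

\begin{lemma}[Counts and conditional probabilities]\label{lem:count}
Consider a finite sequence of events adapted to a filtration. Let $N$ be the
number that occur, and let $\Lambda$ be the sum of their conditional probabilities
given the past. Each of the inequalities $N\le2\Lambda+u$ and $N\ge\Lambda/2-u$
holds with probability at least $1-e^{-u}$.
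\end{lemma}

\begin{proof}
Successive conditioning and $1+x\le e^x$ give
$\E\exp(\lambda N-(e^\lambda-1)\Lambda)\le1$ for every real $\lambda$. Apply
Markov's inequality with $\lambda=1$ and with $\lambda=-1$.
\end{proof}

\end{document}
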